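# A Mean-Eigenvalue Speed Limit for Slope-Limited Linear Programming Networks and When It Is Sharp

Claude

*Autonomous unpublished manuscript*

***Abstract*—The design rule for Wang's linear programming network assumes that the network is slower than its maximal-slope linearization. In normalized units, the rate of that linearization is the smallest eigenvalue of $AA^T$. This paper asks what limit the slope bound really imposes. For strictly increasing activation functions of slope at most one, almost every trajectory leading to a given steady state has rate at most the mean eigenvalue. For programs in slack form with at least two constraints and a connected constraint graph, this limit is sharp exactly when the signed graph is neither balanced, antibalanced, nor a ring. In that case, local changes of the logistic functions make every such trajectory converge at any prescribed rate below the mean eigenvalue, provided the threshold decays at least that fast. The changes depend on $A$ and on the steady state, and are nonsmooth there. In Wang's example the limit is 38/3 times the linearized rate.**

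## I. Introduction

An analog network for linear programming is useful when it settles quickly, and its speed is restricted by the gains of its amplifiers. Wang [1] introduced a network with connection matrix $-\alpha A^TA$, logistic activation functions, and an exponentially decaying threshold. To choose the decay rate, he argues that the network is slower than the linear network in which every neuron has the maximal slope. If $\alpha$ and this slope equal one, the resulting limit is the smallest eigenvalue $\lambda_{\min}$ of $AA^T$. The comparison uses only monotonicity and the slope bound. How fast can a network with these two properties actually be?

Later work on slope-limited networks mainly concerns guarantees of convergence. For example, Forti and Tesi [2] give conditions for global stability, and Centorrino et al. [3] obtain sharp contraction rates for symmetric weights. Acceleration has been studied for linear systems. Hwang et al. [4] and Lelièvre et al. [5] raise the rate to the mean eigenvalue by adding a nongradient drift, and Arnold et al. [6] approach it by means of noise. Bochi and Morris [7] lower the growth rate of matrix products by exchanging slow and fast directions. These methods require nonreciprocal couplings or externally varied coefficients. To my knowledge, it was not known whether a fixed gradient system can obtain the same acceleration by lowering its slopes.

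This paper shows that it can. The mean eigenvalue is an upper bound for almost every trajectory. For connected programs in slack form, it can be approached by all trajectories leading to a steady state, except for three sign patterns, where there is an explicit gap. The exchange of directions is borrowed from the linear theory [7], and turning a vector by symmetric contractions is familiar from products of projections [8]. The new steps are to use the size of the error as the clock, and to arrange that each trajectory misses the accelerated route at most once.

## II. Problem Statement

Consider the minimization of $c^Tv$ subject to $Av=b$ and $0\le v_i\le v_{\max}$. Here
$$A=[A_0\ \ I]\in\mathbb R^{m\times n},\qquad m\ge2,$$
arises by adding slack variables to inequalities. The columns $a_i$ are assumed nonzero. Put $\delta_i=1$ for slack columns and $\delta_i=0$ for the remaining, *structural*, columns. Let
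$$M=AA^T,\qquad \bar\lambda=\operatorname{tr}M/m .$$

After rescaling time and net inputs, the network of [1] is
$$\dot u=-A^T(Av-b)-\beta e^{-\eta t}c,\qquad v_i=g_i(u_i), \tag{1}$$
with $\beta,\eta>0$ and logistic functions $g_i$ of maximal slope one. Rates in the units of [1] are obtained by multiplying by $\alpha\xi v_{\max}/4$. We allow any strictly increasing, 1-Lipschitz functions $g_i:\mathbb R\to(0,v_{\max})$, and call them *slope-limited*.

A *steady state* is a vector $\bar u$ with $Ag(\bar u)=b$. Since $u-(\beta/\eta)e^{-\eta t}c$ is constant modulo the range of $A^T$, a trajectory can converge to $\bar u$ only if it starts in
$$\mathcal U=\bar u+(\beta/\eta)c+\operatorname{range}A^T .$$
For such initial states, write $u=\bar u+A^Ty+(\beta/\eta)e^{-\eta t}c$ and $h_i(z)=g_i(\bar u_i+z)-g_i(\bar u_i)$. Then
$$\dot y=b-Av=-Ah\big(A^Ty+(\beta/\eta)e^{-\eta t}c\big). \tag{2}$$
We have $d\|y\|/dt\le-y^TAh(A^Ty)/\|y\|+Ce^{-\eta t}$, and the first term is continuous and negative for $y\ne0$. Hence $y(t)\to0$, uniformly on bounded sets of initial states. Thus $\mathcal U$ is exactly the basin of $\bar u$.

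The *rate* of a trajectory is
$$\liminf_{t\to\infty}-t^{-1}\ln\|Av(t)-b\| .$$
If it exceeds $\rho>0$, integration of (2) shows that the decay exponent of $y$ also exceeds $\rho$. The problem is to find how large the rate can be throughout $\mathcal U$. "Almost every" refers to $m$-dimensional measure on $\mathcal U$.

## III. Network Configuration

The *constraint graph* has vertices $1,\dots,m$. Distinct vertices $p,q$ are joined by an edge of sign $\sigma\in\{\pm1\}$ if $-a_{pi}a_{qi}$ has sign $\sigma$ for some $i$. A pair may therefore carry two edges of opposite signs. The graph is

- *balanced* if some $\chi\in\{\pm1\}^m$ has $\sigma=\chi_p\chi_q$ on every edge;
- *antibalanced* if some $\chi$ has $\sigma=-\chi_p\chi_q$ on every edge;
- a *ring* if it is one cycle of length $m\ge3$ without parallel edges.

We call $A$ *mixing* if the graph is connected and has none of these forms. Any connected graph with a pair of parallel edges qualifies. The excluded patterns are known from the theory of $k$-positive systems [9].

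Throughout this section and the next, $A$ is mixing. The first lemma is a signed version of an irreducibility property of the antivoter model [10].

*Lemma 1:* Any sign vector can be changed into any other by moves $\chi_p\leftarrow\sigma\chi_q$, where $\sigma$ is the sign of an edge $pq$.

*Proof:* The graph is unbalanced, so it has a cycle with negative sign product. Let $Z$ be a shortest one. Copying once around $Z$ reverses the sign of the starting vertex, so any chosen vertex of $Z$ can be given either sign. If $X\supseteq Z$ is connected, the vertices outside $X$ can then be given prescribed signs by copying along paths, in order of decreasing distance from $X$. If $Z$ is a pair of parallel edges, its two vertices can finally be set freely, and we are done.

Otherwise $Z=z_0z_1\cdots z_l$ is chordless. Since the graph is not a ring, we may assume that $z_0$ has a neighbor $o\notin Z$. Call an edge *satisfied* if $\chi_p=\sigma\chi_q$.

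Suppose first that, in the target vector, the three edges $z_0o$, $z_0z_1$, $z_0z_l$ do not all have the same status. By symmetry, let $z_0o$ and $z_0z_l$ differ. Set the vertices outside $Z\cup\{o\}$, then $o$, then $z_l$. Now $o$ and $z_l$ offer opposite signs to $z_0$, so $z_{l-1},\dots,z_0$ can be set in this order.

A target with a satisfied edge at $p$ is reached in one move from the vector with $\chi_p$ reversed. It therefore suffices to bring any target to the preceding form by such reversals. If all three edges are satisfied, reverse $o$. If none is, some other edge is satisfied, because the graph is not antibalanced. Take a shortest path from the endpoints of satisfied edges to $\{z_0,z_1,z_l,o\}$, and reverse its vertices in turn. Each reversal makes the next edge of the path satisfied. Exactly one of the four vertices is reversed, which gives a case already treated. ■

A *control* is a smooth, compactly supported $\kappa:\mathbb R\to\mathbb R^n$ with $\kappa_i\ge0$ for structural $i$. Its *matrix* is the transition matrix, across its support, of
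$$dz/d\tau=-\sum_i\kappa_i(\tau)a_ia_i^Tz. \tag{3}$$
Controls can be concatenated, and can be compressed into any interval without changing their matrices.

Two published results will be used.

1. If smooth vector fields on an $N$-manifold generate a Lie algebra of full rank everywhere, then some composition of $N$ of their flows has rank $N$, as a function of the times, at some choice of arbitrarily small positive times [11].
2. A subsemigroup of $SL_m(\mathbb R)$ that has nonempty interior and acts transitively on real projective space is the whole group [12].

*Lemma 2:* (a) Matrices of controls are dense in the group $GL_m^+$ of matrices with positive determinant.

(b) Let $P\in GL_m^+$, and let $a_i^Tw\ne0\ne a_i^TPw$ for all $i$. For $L$ near $P$ there is a control with matrix $L$, depending smoothly on $L$, such that along the solution starting at $w$ every $a_i^Tz(\tau)$ has only simple zeros.

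*Proof:* Let $\Sigma$ be the closure in $GL_m^+$ of the semigroup of these matrices, and let $E_{pq}$ be the matrix units. The slack controls give all positive diagonal matrices. Conjugate $\exp(-\epsilon^2ta_ia_i^T)$ by the diagonal matrix with entries $1/\epsilon$ at $p$, $\epsilon$ at $q$, and one elsewhere. Letting $\epsilon\to0$ shows that $I+t\sigma E_{pq}\in\Sigma$ for $t\ge0$ and every edge $pq$ of sign $\sigma$.

These shears perform the moves of Lemma 1, so $\Sigma$ can map any vector without zero entries to any other. By connectedness, every nonzero vector can be carried to such a vector by the shears, and also by their inverses. Thus $\Sigma$ is transitive on $\mathbb R^m\setminus\{0\}$.

The Lie algebra generated by the $a_ia_i^T$ contains all $E_{pp}$, hence $E_{pq}$ for every edge, hence all matrices. By [11], some open set $\mathcal O$ of matrices is realized by a smooth family of controls of arbitrarily small $L^1$ norm. Since $\Sigma$ contains the positive scalars, [12] gives (a).

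For (b), take these controls so small that solutions starting at $w$, or ending near $Pw$, meet no hyperplane $a_i^\perp$. By (a), fix a control with matrix $L_2\in\mathcal O^{-1}P\mathcal O^{-1}$. By parametric transversality, its solutions have only simple zeros for almost every initial vector. The set of $L_1\in\mathcal O$ with $PL_1^{-1}L_2^{-1}\in\mathcal O$ is open and nonempty, so we can choose $L_1$ in it with $L_1w$ such a vector. Concatenate the controls for $L_1$, $L_2$, and $LL_1^{-1}L_2^{-1}$. ■

*Lemma 3:* There is $d\in(1/2,1)^n$, arbitrarily close to $(1,\dots,1)$, such that $H_0=\sum_i d_ia_ia_i^T$ has simple eigenvalues $\mu_1<\dots<\mu_m$ and unit eigenvectors $w_k$ with all $a_i^Tw_k\ne0$.

*Proof:* The discriminant is a nonzero polynomial in $d$, because the slack terms produce every diagonal matrix. Choose a small ball of values of $d$ on which the eigenvalues are simple and the eigenvectors analytic. Fix $k$, and let $J$ consist of those $i$ for which $a_i^Tw_k$ vanishes identically.

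At a point where the other products are nonzero, differentiation with respect to $d_j$ gives $a_i^TRa_j=0$ for $i\in J$ and $j\notin J$. Here $R=(\mu_kI-H_0)^++w_kw_k^T$ is invertible, with $+$ denoting the pseudoinverse. The spans of the two families of columns therefore have dimensions summing to at most $m$. Every coordinate vector belongs to one family, so the spans are complementary coordinate subspaces. Since $J$ cannot contain every index, connectedness forces $J=\emptyset$. A generic $d$ in the ball then works for all $k$. ■

## IV. Realization of the Activation Functions

This section realizes controls by static nonlinearities in the unforced system
$$\dot y=-Ah(A^Ty). \tag{4}$$
Call a continuous $h$ with $h(0)=0$ *admissible* if, for $z\ne0$, each $h_i$ is smooth and satisfies
$$0<h_i'(z)\le1,\qquad h_i'(z)\ge\delta_i/4,\qquad |zh_i''(z)|\le1 .$$
We specify $h_i$ by its *gains* $\gamma_i^\pm$, through $h_i(z)=\gamma_i^{\operatorname{sgn}z}(-\ln|z|)\,z$. Its slope is then $\gamma_i^\pm-(\gamma_i^\pm)'$.

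Write $y=e^{-s}\omega$ with $\|\omega\|=1$, and call $s$ the *depth*. With $F(s,\omega)=e^sAh(e^{-s}A^T\omega)$,
$$\dot s=\omega^TF\ge\tfrac14,\qquad \frac{d\omega}{ds}=\omega-\frac{F}{\omega^TF}. \tag{5}$$
The second equation is Lipschitz in $\omega$. Hence the *passage map* between any two depths is a homeomorphism of the sphere.

Fix $d$ from Lemma 3. Near $w_k$, use the coordinate $x\in w_k^\perp$ for the direction of $w_k+x$. Choose $r,\ell>0$ so that $\big|\ln|a_i^T\omega|\big|\le\ell$ on all the caps $|x|\le r$.

For small $\nu,\epsilon>0$, let $\ln\vartheta$ be the convolution of
$$\max\{\min(0,-\nu(s-1)),\ \tfrac32\ln\epsilon\}$$
with a fixed mollifier supported in $[-1,1]$. Then $\vartheta=1$ for $s\le0$, and $|\vartheta'|+|\vartheta''|\le C\nu\vartheta$. For fixed $\nu$ and small $\epsilon$, we have $\vartheta=\epsilon^{3/2}$ for $s\ge1/(2\epsilon)$, and $\int_0^{1/\epsilon}\vartheta$ is bounded independently of $\epsilon$.

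Let $w,w'$ be two of the eigenvectors, and let $\kappa^\pm$ be controls supported in $[2,3]$. A *module* from $w$ to $w'$ occupies the depths $[-2\ell,5/\epsilon+2\ell]$ and has gains
$$\gamma_i^\pm(s)=\frac{\delta_i}2+\Big(d_i-\frac{\delta_i}2\Big)\theta_i(s)+\frac\epsilon2\kappa_i^\pm(\epsilon s), \tag{6}$$
where
$$\theta_i(s)=\max\big\{\vartheta(s+\ln|a_i^Tw|),\ \vartheta(5/\epsilon-s-\ln|a_i^Tw'|)\big\}.$$
Fix $\nu$ small. For small $\epsilon$ these gains are admissible. In particular, the slopes are at most $d_i+O(\nu+\epsilon)<1$, and the structural slopes are at least $\epsilon^{3/2}/4-O(\epsilon^2)>0$.

Translating a module in depth only rescales $y$. A *chain* consists of modules on nonoverlapping intervals, with gains $d_i$ elsewhere. A neuron whose input is nearly zero may feel deeper modules. All estimates below are therefore made uniformly over the rest of the chain.

*Entry and exit zones.* For $-2\ell\le s\le1/\epsilon$ and $\omega$ in the cap about $w$, the function $F-\omega/2$ has $C^2$ norm $O(\vartheta(s))$ in $\omega$. Moreover,
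$$F(s,w)=w/2+\vartheta(s)(H_0-I/2)w$$
is parallel to $w$. By Gronwall's inequality there is $C_0\ge1$, independent of $\epsilon$, with the following property. If $|x|\le r/C_0$ at either end of the zone, then the solution stays in the cap, and the end values of $|x|$ differ by a factor at most $C_0$.

The passage map of this zone is $J_{\rm in}x+O(|x|^2)$. The matrix $J_{\rm in}$ and its inverse are bounded as $\epsilon\to0$, and they do not depend on the controls or the chain. The same statements hold about $w'$ in the exit zone $4/\epsilon\le s\le5/\epsilon+2\ell$, with a matrix $J_{\rm out}$.

*Middle zone.* For $\tau=\epsilon s\in[1,4]$, write (5) as $d\omega/d\tau=V_\epsilon(\tau,\omega)$. Let $V$ be the field induced on the sphere by (3), with $\kappa_i^\pm$ selected by the sign of $a_i^Tz$. Put $\zeta(\omega)=\min_i|a_i^T\omega|$.

If $|a_i^T\omega|\ge\epsilon^2$, neuron $i$ evaluates its gain at depth $s+O(\ln(1/\epsilon))$. Its gain and slope then both equal $\delta_i/2+\epsilon\kappa_i^\pm(\tau)/2+O(\epsilon^{3/2})$. Otherwise its contribution to $F$ is $O(\epsilon^2)$. Consequently
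$$V_\epsilon=V+O(\epsilon^{1/2})\ \text{ everywhere},\qquad DV_\epsilon=DV+O(\epsilon^{1/2})\ \text{ where }\zeta\ge\epsilon^2. \tag{7}$$
Admissibility also gives
$$\operatorname{Lip}V_\epsilon=O(1/\epsilon),\qquad \|D^2V_\epsilon\|=O\big(1/(\epsilon\zeta)\big). \tag{8}$$

*Lemma 4:* There are a module from $w_m$ to $w_1$ and a number $r_1\in(0,r)$ such that, in any chain, the module sends every direction outside the cap $|x|<r$ about $w_m$ into the annulus $r_1\le|x|\le r$ about $w_1$.

*Proof:* These directions leave the entry zone in the complement $X$ of the cap $|x|<r/C_0$. By Lemma 2(a), choose a control matrix $L_1$ such that the columns of $-L_1^{-1}$ point into that cap. Every vector of $L_1X$ then has a positive entry. Choose a control matrix $L_2$ whose columns point into a small open ball $B$ with closure in the region $0<|x|<r/C_0$ about $w_1$.

Between these two controls, use slack controls with $\kappa^+=0$ to multiply all negative coordinates by a small positive number. As this number tends to zero, the composite map tends uniformly on $X$ to $\omega\mapsto L_2\max(L_1\omega,0)$. The directions of these vectors form a compact subset of $B$. Fix the number small. By (7), the middle zone sends $X$ into $B$ for small $\epsilon$. The estimate for the exit zone finishes the proof. ■

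*Lemma 5:* For each $k$, taken modulo $m$, there is a family of modules from $w_k$ to $w_{k+1}$, all of one length, with the following property. Reserve finitely many places for such modules in one period of a periodic chain. They can be filled so that every inserted module has passage map
$$x\mapsto S_kx+O(|x|^{3/2}),\qquad S_kw_j=\pm w_{j+1}\quad(j\ne k). \tag{9}$$
The error constant and the radius of validity do not depend on the chain.

*Proof:* Let $\epsilon\to0$ along a sequence on which $J_{\rm in}$ and $J_{\rm out}$ converge. For a pair $\pi=(x',J)$, with $x'\in w_{k+1}^\perp$ and a linear map $J:w_k^\perp\to w_{k+1}^\perp$, define $L_\pi$ by
$$L_\pi w_k=w_{k+1}+x',\qquad L_\pi|_{w_k^\perp}=J .$$
On directions it acts by $x\mapsto x'+Jx$. Let $\pi_\epsilon=(0,J_{\rm out}^{-1}S_kJ_{\rm in}^{-1})$, with limit $\pi_0$. Choose the signs in $S_k$ so that $\det L_{\pi_0}>0$. Lemma 2(b) supplies controls $\kappa^+=\kappa^-$ with matrices $L_\pi$, for $\pi$ in a closed ball $\mathcal B$ about $\pi_0$.

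Consider the solution $\omega_\epsilon$ that enters the middle zone at $w_k$. By (7) it converges in $C^1$ to the corresponding solution for $V$, which crosses the hyperplanes transversally. Hence, uniformly in $\pi$ and the chain,
$$\operatorname{meas}\{\tau:\zeta(\omega_\epsilon(\tau))\le a\}\le Ca\qquad(a>0). \tag{10}$$
The coefficient of its variational equation is therefore defined almost everywhere. It converges in $L^1$ to the coefficient for $V$, because by (8) and (10) the set $\zeta<\epsilon^2$ contributes only $O(\epsilon)$.

For fixed $\epsilon$, a solution starting at $x$ stays within $C_\epsilon|x|$ of $\omega_\epsilon$. By (8), the error in linearizing the field is $O_\epsilon(|x|^{3/2})$ where $\zeta\ge|x|^{1/2}$. Elsewhere it is $O_\epsilon(|x|)$, on a set of measure $O(|x|^{1/2})$. Thus the middle passage map is differentiable at zero, with uniform remainder $O_\epsilon(|x|^{3/2})$.

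Let $\hat\pi$ be the pair consisting of its value and derivative at zero. We have shown that $\hat\pi-\pi\to0$ uniformly. Fix $\epsilon$ so small that $\pi-\hat\pi+\pi_\epsilon\in\mathcal B$ for every $\pi\in\mathcal B$ and every chain.

Now give each reserved place its own parameter $\pi$. By (10) and dominated convergence, each $\hat\pi$ depends continuously on all the parameters. Brouwer's theorem, applied to $\pi\mapsto\pi-\hat\pi+\pi_\epsilon$ on the product of the balls, gives $\hat\pi=\pi_\epsilon$ at all places simultaneously. Composing with the entry and exit maps yields (9). ■

## V. Asymptotic Properties

This section proves the upper bounds and then assembles the modules.

*Theorem 1:* For slope-limited activation functions and any steady state, almost every trajectory starting in $\mathcal U$ has rate at most $\bar\lambda$. If the constraint graph is connected and $A$ is not mixing, the bound improves to
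$$\bar\lambda-\frac{2}{m(m-1)}\sum_{p<q}|M_{pq}|<\bar\lambda. \tag{11}$$

*Proof:* The difference of two solutions of (2) satisfies
$$\dot\Delta=-H(t)\Delta,\qquad H(t)=AD(t)A^T, \tag{12}$$
with $D(t)$ diagonal and $0\le D(t)\le I$.

Let $H^{[k]}$ be the additive compound of $H$, which generates its action on $k$-vectors. Its diagonal entry at a $k$-set $I$ is $\sum_{p\in I}H_{pp}$. If $I$ and $J$ differ by exchanging $p$ and $q$, the entry is $(-1)^lH_{pq}$, where $l$ counts their common elements between $p$ and $q$. All other entries vanish.

Choose $k$, and signs of the basis $k$-vectors, so that every $-H^{[k]}$ has nonnegative off-diagonal entries. The choice $k=m$ always works. For the three exceptional graphs a smaller $k$ is available:

- If the graph is balanced, take $k=1$.
- If it is antibalanced, take $k=m-1$. Then $H^{[k]}$ equals $(\operatorname{tr}H)I-H$ up to a signed permutation of the basis.
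- If it is an unbalanced ring, number the vertices cyclically, change row signs so that only the edge $1m$ is negative, and take $k=2$.

There is an $m\times k$ matrix $Q$ whose signed maximal minors are all positive. For $k=m$ this is clear. In the other cases $M_{pq}\ne0$ on every edge, so connectedness makes $M^{[k]}$ irreducible. We may then apply $e^{-M}$ to a suitably oriented coordinate $k$-frame.

Let $\Phi(t)$ be a transition matrix of (12). The signed minors $x_I$ of $\Phi(t)Q$ stay positive. Using symmetry, the inequality $x_I/x_J+x_J/x_I\ge2$, and $H\preceq M$, we obtain
$$\frac d{dt}\sum_I\ln x_I\ge-\mathbf 1^TH^{[k]}\mathbf 1\ge-\mathbf 1^TM^{[k]}\mathbf 1=-k\binom mk\rho_k,$$
where
$$\rho_k=\bar\lambda-\frac{2(m-k)}{m(m-1)}\sum_{p<q}|M_{pq}|>0. \tag{13}$$
The Cauchy–Binet formula and the inequality of means give $\det(Q^T\Phi(t)Q)\ge C^{-1}e^{-k\rho_kt}$.

For fixed $y_0$, let $\psi_t(z)=Q^Ty(t)$, where $y(0)=y_0+Qz$. If $h$ is smooth, the determinant bound shows that $\psi_t$ is injective and that
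$$\operatorname{vol}\psi_t(E)\ge C^{-1}e^{-k\rho_kt}\operatorname{vol}E$$
for compact $E\subset\mathbb R^k$. Mollification extends this inequality to Lipschitz $h$, because the flows converge uniformly and volume is upper semicontinuous on compact sets.

For each integer $j\ge1$, the compact set on which $\|y(t)\|\le je^{-(\rho_k+1/j)t}$ for all $t\ge0$ must therefore have volume zero. Fubini's theorem and a union over $j$ bound almost every rate by $\rho_k$. Both assertions follow from (13). ■

A standard cone argument confirms the bound of [1] for the logistic function itself.

*Theorem 2:* If each slope-limited $g_i$ is continuously differentiable near $\bar u_i$, almost every trajectory starting in $\mathcal U$ has rate at most $\lambda_{\min}$.

*Proof:* Now $H(t)$ in (12) tends to a fixed matrix $H_*\preceq M$. Let $\mu\le\lambda_{\min}$ be its smallest eigenvalue, and $P$ the projection onto the corresponding eigenspace. For solutions that lie in a small ball at a late time $t_0$, the matrix $H(t)$ stays close to $H_*$. The cone $\|P\Delta\|\ge\|\Delta-P\Delta\|$ is then invariant, and in it $d\ln\|P\Delta\|/dt\ge-\mu-o(1)$.

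Thus each line parallel to a fixed eigenvector for $\mu$ contains at most one point of the ball with rate above $\lambda_{\min}$. These points form a null set. Pull it back by the bi-Lipschitz flow, and take the union over large integers $t_0$. ■

*Theorem 3:* Let $A$ be mixing and $0<\rho<\bar\lambda$. There are an admissible $h$ and a constant $C$ such that every solution of (4) satisfies
$$\|y(t)\|\le Ce^{-\rho t}\|y(0)\|\qquad(t\ge0).$$

*Proof:* Choose $d$ with $\operatorname{tr}H_0/m>\rho$, and fix the module of Lemma 4 and the families of Lemma 5. Call an interval of depths between modules a *stretch*. On a stretch, within the cap about $w_k$, the system is $\dot y=-H_0y$. Hence
$$x_j(t)=e^{-(\mu_j-\mu_k)t}x_j(0). \tag{14}$$

Given large $T$ and $K$, form a periodic chain by repeating a *block* with four parts:

1. A stretch of length $\Lambda_1$.
2. $K$ rounds. Each consists, for $k=1,\dots,m$, of a stretch of length $\mu_kT$ followed by a module from $w_k$ to $w_{k+1}$. The last module of the last round is omitted.
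3. A stretch of length $\Lambda_2$.
4. The module of Lemma 4.

The constants in Lemma 5 do not depend on the chain. We may therefore use them to choose $\Lambda_1$ and $\Lambda_2$, and afterwards fill the places in part 2 so that (9) holds.

Near $w_k$, a stretch of length $\mu_kT$ takes time $T+O(|x|^2)$. Label the coordinate $x_j$ by $l=j-k$ modulo $m$. The maps $S_k$ preserve labels. By (14), the linear part of one round multiplies coordinate $l$ by
$$\pm\exp\Big(-T\sum_k(\mu_{k+l}-\mu_k)\Big)=\pm1 .$$
A round thus multiplies $|x|$ by $1+O(|x|^{1/2})$, with a constant independent of $K$. There is consequently $c_T>0$ such that, if $|x|\le c_TK^{-2}$ at the start of part 2, then $|x|$ changes across that part by a factor between $1/2$ and $2$, and each of its stretches takes time at most $T+1$.

By (14) with $k=1$, we can choose $\Lambda_1=O(\ln K)$ so that part 1 sends the cap $|x|\le r$ into $|x|\le c_TK^{-2}$. Here and below, constants may depend on $T$ unless stated otherwise. Part 1 shrinks $|x|$ by at most a power of $K$.

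Let $R$ be the cap $|x|<r_1$ about $w_1$. Its image under parts 1 and 2 is open and contains $w_m$. The boundary of this image has $|x|\ge K^{-C}$, so the image contains the cap $|x|<K^{-C}$. Running (14) backward with $k=m$, choose $\Lambda_2=O(\ln K)$ so that the image of $R$ after part 3 contains the whole cap $|x|<r$ about $w_m$.

Call a passage through a block *good* if it starts in the cap $|x|\le r$ about $w_1$. A trajectory that starts a block outside $R$ is, by injectivity, outside the cap $|x|<r$ about $w_m$ after part 3. By Lemma 4 it starts the next block in the annulus $r_1\le|x|\le r$. That passage is good and again starts outside $R$. Passages starting in $R$ are also good. Hence **every trajectory has at most one passage that is not good**.

The length $\Lambda$ of a block is at least $KT\operatorname{tr}H_0$. By (5), a good passage takes time at most
$$Km(T+C_1)+O(\ln K),$$
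where $C_1$ depends only on the module lengths, and not on $T$ or $K$. Taking first $T$ and then $K$ large makes this time at most $\Lambda/\rho$.

Any passage takes time at most $4\Lambda$. Allowing for two incomplete blocks and one exceptional block, every trajectory gains depth $S$ within time $S/\rho+12\Lambda$. This is the assertion. ■

*Theorem 4:* Let $A$ be mixing, let $\bar u$ be a steady state of the logistic network, and let $0<\rho<\bar\lambda$ with $\rho\le\eta$. Each logistic function can be changed in an arbitrarily small neighborhood of $\bar u_i$, remaining slope-limited and keeping its value at $\bar u_i$, so that every trajectory of (1) starting in $\mathcal U$ satisfies
$$\|u(t)-\bar u\|+\|Av(t)-b\|=O(e^{-\rho t}).$$
Consequently, for a connected constraint graph and a program with a feasible point in $(0,v_{\max})^n$, rates arbitrarily close to $\bar\lambda$ can be secured on an entire basin, by choice of $\eta$ and slope-limited functions, if and only if $A$ is mixing.

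*Proof:* Take $h$ from Theorem 3 for some $\rho'\in(\rho,\bar\lambda)$. Use $g_i(\bar u_i)+h_i(u-\bar u_i)$ for $|u-\bar u_i|\le a'$, keep the logistic function for $|u-\bar u_i|\ge a$, and interpolate linearly. Logistic chords have slopes strictly between zero and one, so the result is slope-limited when $a'$ is small enough.

Every solution of (2) tends to zero, so eventually only the inner pieces are used. Choose $t_1$ with $q=Ce^{-\rho't_1}<e^{-\rho t_1}$. Comparison with (4) gives, for large $t$,
$$\|y(t+t_1)\|\le q\|y(t)\|+C'e^{-\eta t}.$$
Iteration yields $y(t)=O(e^{-\rho t})$, which proves the estimate. Any feasible point in the open box defines a steady state, so mixing is sufficient. It is necessary by (11). ■

## VI. Illustrative Examples

The example of [1] has
$$A_0=\begin{bmatrix}-1&4\\2&3\\2&1\end{bmatrix}.$$
The eigenvalues of $M$ are $1$ and $(37\pm\sqrt{353})/2$, so $\lambda_{\min}=1$ and $\bar\lambda=38/3$. The graph is connected. Rows 1 and 2 give the products $-2$ and $12$, and hence parallel edges. Thus $A$ is mixing, and the exact limit imposed by the slope bound is $38/3$ times the linearized rate. Increasing $\eta$ with $\beta/\eta$ fixed leaves the steady state and its basin unchanged.

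If $A_0$ is instead the node–arc incidence matrix of a connected graph, the constraint graph is balanced. Equation (13) gives $\rho_1=\mathbf 1^TM\mathbf 1/m=1=\lambda_{\min}$. For these programs, the bound of [1] holds almost everywhere for all slope-limited functions.

Finally, every positive definite $M$ of order at least two is, up to scaling, $AA^T$ for a mixing $A$. To see this, scale so that $M\succ I$, include small multiples of the sums and differences of coordinate vectors as columns, and factor the remainder. System (4) is the gradient flow of $\sum_i\int_0^{a_i^Ty}h_i$. Theorem 3 therefore gives a strongly convex function, with Hessian at most $M$ almost everywhere, whose gradient flow converges from every point at any prescribed rate below $\operatorname{tr}M/m$. This is the optimal value obtained in [4] and [5] with a nongradient drift.

## VII. Conclusions

A bound on the slopes limits almost every trajectory of the linear programming network to the mean eigenvalue of $AA^T$. For connected programs in slack form, the signs of the constraint coefficients decide whether this limit is sharp. The stricter limit $\lambda_{\min}$ follows from continuous differentiability at the steady state, and not in general from the slope bound.

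The extremal functions are tuned to the matrix and the steady state, and the constants are large, so they are not proposed as a practical circuit. For the three exceptional sign patterns, a strict gap has been proved, but the exact limit has not been determined in general.
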